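# SHARP LIMITS ON IRREGULAR STEP SIZES IN THE RELAXED VISCOSITY PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nP_C(x_n-\lambda_nAx_n)$ for an $\alpha$-inverse-strongly monotone mapping $A$. It is the variational inequality case of a hybrid method of Zhang and Chen, who require slowly varying steps smaller than $2\alpha$. Under the usual conditions on the weights, with steps bounded away from zero and $\limsup\gamma_n\lambda_n<2\alpha$, we prove strong convergence if either $\limsup\beta_n\lambda_n<2\alpha$ or $\limsup(\beta_n\lambda_n-\lambda_{n+1})\le0$. Attracting cycles on a half-space show that the constants in both alternatives are optimal. In particular, $1/2$ is the largest upper bound on $\beta_n$ under which no further condition on the steps is needed. For periodic parameters with $(1-\beta_n)\lambda_n\equiv h$, the method converges on every solvable problem with $2\alpha>h$ if and only if $\lambda_{n+1}\ge\beta_n\lambda_n$ for all $n$.

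*2020 Mathematics Subject Classification.* 47H05; 47J25; 65K15.

*Key words and phrases.* variational inequality, inverse-strongly monotone mapping, variable step size, viscosity method, attracting cycle.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$, and $f:C\to C$ is a contraction with constant $\kappa<1$. The mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, that is, $\alpha>0$ and
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
We write $VI(C,A)$ for the closed convex set of all $p\in C$ with $\langle Ap,y-p\rangle\ge0$ for every $y\in C$. The numbers $\alpha_n,\beta_n,\gamma_n\in[0,1)$ have sum $1$, and the steps $\lambda_n$ are positive.

Ceng and Yao [3] gave a viscosity scheme that combines the resolvent $S_r$ of a mixed equilibrium problem with the $W$-mappings $W_n$ of nonexpansive mappings $T_1,\dots,T_N$. Zhang and Chen [12] inserted a projected forward step:
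$$u_n=S_{r_n}x_n,\qquad x_{n+1}=\alpha_nf(W_nx_n)+\beta_nx_n+\gamma_nW_nP_C(u_n-\lambda_nAu_n).\tag{1}$$
Their convergence theorem restricts both the size and the variation of the new parameter:
$$\lambda_n\in[a,b]\subset(0,2\alpha),\qquad |\lambda_{n+1}-\lambda_n|\to0.\tag{2}$$
We ask how far (2) can be weakened. When the equilibrium problem is trivial and $T_i=I$, the scheme becomes
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n,\qquad x_0\in C.\tag{3}$$
Every counterexample for (3) is therefore one for (1).

For steps below $2\alpha$, forward-backward methods and their Halpern versions are known to need no slow variation; see Combettes and Yamada [4] and López et al. [9]. Relaxation also permits longer steps. For $\alpha_n\equiv0$ and $\beta_n\equiv\beta$, the results of Giselsson [6] and of Bartz, Dao and Phan [1, Corollary 4.4] give weak convergence in the range $\lambda<2\alpha(1+\beta)$, and [6] allows variable steps. These results hold for the resolvent of any maximal monotone operator. They rest on the decrease of the distance to each solution.

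We go beyond that range by using properties special to projections. Our basic conditions are:

- **(C1)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C2)** $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\lambda_n>0$;
- **(C3)** $\limsup\gamma_n\lambda_n<2\alpha$.

The constant in (C3) cannot be raised, as $C=H=\mathbb R$, $A=I/\alpha$, $f=0$ shows. It turns out that (C1)–(C3) do not suffice, and that what matters is the unused part $\beta_n\lambda_n$ of the step. Theorem 3.1 proves strong convergence of (3) on solvable problems if, in addition, one of the following holds:

- **(A)** $\limsup\beta_n\lambda_n<2\alpha$;
- **(B)** $\limsup(\beta_n\lambda_n-\lambda_{n+1})\le0$.

Under (A) the steps may vary arbitrarily. For constant $\beta<(\sqrt5-1)/2$ the resulting bound exceeds $2\alpha(1+\beta)$; at $\beta=1/2$ it is $4\alpha$ in place of $3\alpha$. Under (B) the whole range (C3) is available. The steps may then jump upwards freely and may fall by the factor $\beta_n$ at each iteration.

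Our main examples show where these improvements end.

- For periodic parameters with $(1-\beta_n)\lambda_n\equiv h$, condition (B) is necessary and sufficient for convergence on all solvable problems with $2\alpha>h$ (Theorem 3.2).
- The constant in (A) is optimal. Conditions (C1)–(C3) suffice for all sequences with $\beta_n\le\bar\beta$ exactly when $\bar\beta\le1/2$ (Corollary 3.3).
- For constant $\beta$ close to $1$ and steps sampled from a smooth periodic profile, (B) again marks the exact boundary if the method is to work for every $\alpha$ (Theorem 3.4).

Corollary 3.5 applies the positive result to the three-set problem of [12] through a rearranged scheme. Remark 3.6 shows that (1) itself does not admit the whole range (C3).

## 2. Preliminaries

For $z\in C$, $a\in H$ and $\mu>0$, put
$$q_\mu(z,a)=\frac{P_C(z-\mu a)-z}{\mu},\qquad \nu_\mu=-a-q_\mu,\qquad E_\mu=\langle\nu_\mu,q_\mu\rangle .$$
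The vector $\nu_\mu$ is normal to $C$ at $z+\mu q_\mu$. Equivalently,
$$\langle\nu_\mu,w-z\rangle\le\mu E_\mu,\qquad w\in C.\tag{4}$$
Taking $w=z$ gives $E_\mu\ge0$. Define
$$G_\mu=\|q_\mu\|^2+2E_\mu=-2\langle a,q_\mu\rangle-\|q_\mu\|^2,\qquad \Phi=G_1-E_1=-\langle a,q_1\rangle .$$
Up to a factor, $G_\mu(z,Az)$ is the regularized gap function of Fukushima [5], who used $q_\mu$ as a descent direction for it with $\mu$ fixed.

The number $G_\mu$ is the maximum of $-2\langle a,q\rangle-\|q\|^2$ over $q\in(C-z)/\mu$. Testing with $q_1$ if $\mu\le1$, and with $q_1/\mu$ if $\mu\ge1$, we get
$$0\le\Phi\le G_1\le\max\{1,\mu\}\,G_\mu.\tag{5}$$

The next two lemmas describe one relaxed step. Fix $z\in C$, $a,a'\in H$, $\lambda>0$ and $\beta\in(0,1)$. Let $q,\nu,E,G$ be the quantities above for $(z,a)$ and $\mu=\lambda$, and put
$$h=(1-\beta)\lambda,\qquad z'=z+hq\in C,\qquad \delta=a'-a,\qquad D=\frac{\|\delta\|^2}{h}-2\langle\delta,q\rangle .$$
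Note that $D\le0$ if $a=Az$, $a'=Az'$ and $\alpha=1/2$.

**Lemma 2.1.** *Let $\lambda'>0$ and $\rho=\beta\lambda/\lambda'$. Let $q',\nu',E',G'$ correspond to $(z',a')$ and $\mu=\lambda'$. Then*
$$G'\le\|q-\delta\|^2+2\rho E-\|\nu'-\nu\|^2,\tag{6}$$
$$E'\ge\rho E-\rho\|\nu'-\nu\|\,\|q\|.\tag{7}$$
*In particular, if $h\le1$, then*
$$G'\le G-2(1-\rho)E-\|\nu'-\nu\|^2+D.\tag{8}$$

*Proof.* Inequality (4) with $w=z'+\lambda'q'$ gives $\langle\nu,q'\rangle\le\rho E$. Since $-a'=\nu+q-\delta$ and $\nu'-\nu=q-\delta-q'$,
$$G'=2\langle\nu,q'\rangle+2\langle q-\delta,q'\rangle-\|q'\|^2=2\langle\nu,q'\rangle+\|q-\delta\|^2-\|\nu'-\nu\|^2 .$$
This proves (6). If $h\le1$, then $\|q-\delta\|^2\le\|q\|^2+D$, and (8) follows. Finally, (4) at $(z',a')$ with $w=z+\lambda q$ gives $\rho\langle\nu',q\rangle\le E'$, which implies (7). ∎

The function $\Phi$ does not depend on the step, so it can control steps that vary arbitrarily.

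**Lemma 2.2.** *If $h\le1$ and $\beta\lambda\le1$, then*
$$\Phi(z',a')\le\Phi(z,a)-\min\{h,\,1-\beta\lambda\}\,E+D.$$

*Proof.* Write $\Phi=\Phi(z,a)$ and $\Phi'=\Phi(z',a')$, and put
$$r=q_1(z,a),\qquad r'=q_1(z',a'),\qquad t=r-q,\qquad \tau=r-r'.$$
The vectors $\nu$, $\omega=\nu-t$ and $\omega'=\omega+\tau-\delta$ are normal to $C$ at $z+\lambda q$, $z+r$ and $z'+r'$, respectively. Also $(z'+r')-(z+r)=hq-\tau$. Monotonicity of the normal cone gives
$$\|t\|^2\le(\lambda-1)\langle q,t\rangle,\qquad h\langle\delta-\tau,q\rangle\le\langle\delta-\tau,\tau\rangle .\tag{9}$$

*Case 1: $\lambda\le1$.* Here $h<1$, and the minimum in the statement is $h$. We have $-a=\omega+r$, $\langle\omega,hq-\tau\rangle\le0$ and $\langle a,q\rangle=-\|q\|^2-E$. Hence
$$\begin{aligned}\Phi'-\Phi&=\langle-a,hq-\tau\rangle+h\langle a,q\rangle-\langle\delta,r-\tau\rangle\\&\le-hE+h\langle q,t\rangle-\langle q+t,\tau+\delta\rangle+\langle\delta,\tau\rangle .\end{aligned}$$
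By the second inequality in (9),
$$-\langle q,\tau+\delta\rangle\le D-\frac{\|\delta\|^2+\|\tau\|^2-\langle\delta,\tau\rangle}{h}\le D-\frac{\|\tau+\delta\|^2}{4h}.$$
Since $\langle\delta,\tau\rangle\le\|\tau+\delta\|^2/4$, we obtain
$$\Phi'-\Phi+hE-D\le h\langle q,t\rangle-\langle t,\tau+\delta\rangle-\frac{1-h}{4h}\|\tau+\delta\|^2\le h\langle q,t\rangle+\frac{h}{1-h}\|t\|^2 .$$
The right side is nonpositive by the first inequality in (9), because $h<\lambda\le1$.

*Case 2: $\lambda>1$.* Here the minimum is $1-\beta\lambda$, and $\langle q,t\rangle\ge0$ by (9). The point $z+q$ belongs to $C$, so (4) gives
$$E_1(z',a')\ge(1-h)\langle\omega',q\rangle=(1-h)\big(E-\langle q,t\rangle-\langle\delta-\tau,q\rangle\big).$$
Moreover, $\langle\delta-\tau,q\rangle\le\|\delta\|^2/(4h)$ by (9). Subtracting the bound for $E_1(z',a')$ from (6) with $\lambda'=1$, we find
$$\begin{aligned}\Phi'&\le\|q-\delta\|^2+\frac{1-h}{4h}\|\delta\|^2+(2\beta\lambda-1+h)E+(1-h)\langle q,t\rangle\\&\le\|q\|^2+D+(2\beta\lambda-1+h)E+(1-h)\langle q,t\rangle .\end{aligned}$$
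On the other hand, (4) with $\mu=1$ and $w=z+\lambda q$ gives
$$\Phi\ge\|r\|^2+\lambda\langle\omega,q\rangle\ge\|q\|^2+\lambda E+(2-\lambda)\langle q,t\rangle .$$
Since $\lambda-h=\beta\lambda$, we conclude that $\Phi'-\Phi\le D-(1-\beta\lambda)(E+\langle q,t\rangle)$. ∎

**Lemma 2.3.** (Kirszbraun [8]) *A Lipschitz mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant.*

Let $\{\beta_n\}\subset(0,1)$ and $\{\lambda_n\}$ be periodic. A *cycling example in $\mathbb R^d$ with constant $\alpha$* consists of

- the half-space $C=\{x\in\mathbb R^d:\langle x,\mathbf e_1\rangle\ge0\}$, where $\mathbf e_1$ is the first unit vector;
- a strongly monotone and $\alpha$-inverse-strongly monotone mapping $A:\mathbb R^d\to\mathbb R^d$;
- a nonconstant periodic sequence $\{w_n\}\subset C$.

We require that, for every contraction $f$ of $C$, the iterates (3) satisfy $\|x_n-w_n\|\to0$ whenever $\alpha_n\to0$ and both $\sup\alpha_n$ and $\|x_0-w_0\|$ are small enough. In such an example the variational inequality has exactly one solution, and yet $\{x_n\}$ does not converge.

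The next lemma reduces the construction to finitely many inequalities. Interpolating operators through finite data is the approach of Ryu et al. [10]. Its use to produce cycles follows Goujaud, Dieuleveut and Taylor [7].

**Lemma 2.4.** *Let the parameters have period $m\ge2$, with $h_k=(1-\beta_k)\lambda_k<2\alpha$. For $k\in\mathbb Z/m\mathbb Z$, let $w_k\in\mathbb R^d$ have first coordinate $s_k\ge0$, and let $\chi_k\ge0$. Suppose that $s_{k+1}\ge\beta_ks_k$, with equality whenever $\chi_k>0$. Suppose also that the vectors*
$$a_k=\frac{w_k-w_{k+1}}{h_k}+\chi_k\mathbf e_1$$
*satisfy*
$$\langle a_j-a_k,w_j-w_k\rangle>\alpha\|a_j-a_k\|^2,\qquad j\ne k.\tag{10}$$
*Then there is a cycling example in $\mathbb R^d$ with constant $\alpha$.*

*Proof.* Put $c_k=w_k-2\alpha a_k$. By (10), $\|c_j-c_k\|<\|w_j-w_k\|$ for $j\neq k$. Hence, for a small $\varepsilon>0$, the closed balls $B_k$ of radius $\varepsilon$ about $w_k$ are disjoint, and the mapping equal to $c_k$ on $B_k$ has Lipschitz constant less than $1$. Extend it to a mapping $N$ by Lemma 2.3, and set $A=(I-N)/(2\alpha)$. Then $A$ is strongly monotone and $\alpha$-inverse-strongly monotone, and
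$$Ax=a_k+\frac{x-w_k}{2\alpha},\qquad x\in B_k.$$

Let $F_k=\beta_kI+(1-\beta_k)P_C(I-\lambda_kA)$. We have
$$w_k-\lambda_ka_k=\frac{w_{k+1}-\beta_kw_k}{1-\beta_k}-\lambda_k\chi_k\mathbf e_1 .$$
The first term on the right lies in $C$, and it lies on the boundary when $\chi_k>0$. It is therefore the projection of the left side, and so $F_kw_k=w_{k+1}$.

On $B_k$, the mapping $F_k$ acts on each coordinate separately by a continuous piecewise affine function with slopes in $\{\beta_k,\,1-h_k/(2\alpha)\}$. These restrictions thus have a common Lipschitz constant $\vartheta<1$. If $x_n\in B_n$, then
$$\|x_{n+1}-w_{n+1}\|=\|F_nx_n-F_nw_n+\alpha_n(f(x_n)-y_n)\|\le\vartheta\|x_n-w_n\|+L\alpha_n,$$
with $L$ independent of $n$. If $x_0\in B_0$ and $L\sup\alpha_n\le(1-\vartheta)\varepsilon$, induction gives $x_n\in B_n$ for all $n$. Then $\alpha_n\to0$ implies $\|x_n-w_n\|\to0$. ∎

## 3. Main results

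**Theorem 3.1.** *Let $VI(C,A)\ne\emptyset$. Assume (C2), (C3), and one of (A) and (B). Let $\{x_n\}$ be given by (3).*

*(i) If (C1) holds, then $\{x_n\}$ converges strongly to the unique point $x^*$ with $x^*=P_{VI(C,A)}f(x^*)$.*

*(ii) If $\alpha_n\equiv0$, then $\{x_n\}$ converges weakly to a point of $VI(C,A)$.*

*Proof.* Replacing $A$ by $2\alpha A$ and $\lambda_n$ by $\lambda_n/(2\alpha)$, we may assume that $\alpha=1/2$. Then $A$ is $2$-Lipschitz. Put $h_n=(1-\beta_n)\lambda_n$. In both cases $\alpha_n\to0$. After discarding finitely many indices, all the sequences
$$\beta_n,\quad 1-\beta_n,\quad \lambda_n,\quad 1/\lambda_n,\quad h_n,\quad 1-h_n$$
are therefore bounded below by a positive constant. The letter $L$ denotes constants independent of $n$, which may change from line to line.

Define a sequence in $C$ by $z_0=x_0$ and $z_{n+1}=\beta_nz_n+(1-\beta_n)y_n$. Put
$$\xi_n=x_n-z_n,\qquad b_n=\alpha_n(f(x_n)-y_n),\qquad a_n=Ax_n-\xi_n/\lambda_n .$$
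Then $\xi_{n+1}=\beta_n\xi_n+b_n$ and $y_n=P_C(z_n-\lambda_na_n)$. Let $q_n,\nu_n,E_n,G_n,D_n$ now denote the quantities of Section 2 for
$$(z,a,a',\lambda,\beta)=(z_n,a_n,a_{n+1},\lambda_n,\beta_n).$$
In particular, $z_{n+1}=z_n+h_nq_n$.

The vector $a_{n+1}-a_n$ differs from $Az_{n+1}-Az_n$ by at most $L(\|\xi_n\|+\|b_n\|)$. The latter vector has norm at most $2h_n\|q_n\|$, and using it in place of $\delta$ makes $D$ nonpositive. By Young's inequality, for every $\varepsilon>0$,
$$D_n\le\varepsilon G_n+L_\varepsilon(\|\xi_n\|^2+\|b_n\|^2).\tag{11}$$

**Step 1.** Fix $p\in VI(C,A)$ and put $\hat x_n=\beta_nx_n+(1-\beta_n)y_n$. We claim that there are $c,L_0>0$ with
$$\|\hat x_n-p\|^2\le\|x_n-p\|^2-cG_n+L_0E_n+L\|\xi_n\|^2.\tag{12}$$

Drop the index $n$, and put
$$v=\xi/\lambda,\qquad g=Ax-Ap,\qquad l=\langle Ap,z-p\rangle\ge0,\qquad X=\|g\|^2+2l/\lambda .$$
Since $\langle Ap,y-p\rangle\ge0$,
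$$\|q\|^2\le G=-2\langle g-v,q\rangle-\|q\|^2-\frac2\lambda\langle Ap,y-z\rangle\le\|g-v\|^2+\frac{2l}\lambda\le(\sqrt X+\|v\|)^2.\tag{13}$$
We have $Ax+\nu=v-q$ and $\hat x=x-h(Ax+\nu)$. In particular, $\|Ap+\nu\|\le2(\sqrt X+\|v\|)$. Using (4) with $w=p$, we get
$$\begin{aligned}\langle x-p,Ax+\nu\rangle&=\langle x-p,g\rangle+\langle z-p,Ap+\nu\rangle+\langle\xi,Ap+\nu\rangle\\&\ge\tfrac12\|g\|^2+l-\lambda E-2\|\xi\|(\sqrt X+\|v\|).\end{aligned}$$
Since $\|g\|^2+2l\ge\min\{1,\lambda\}X$, it follows that
$$\|\hat x-p\|^2\le\|x-p\|^2-h\big(\min\{1,\lambda\}-h\big)X+2h\lambda E+L\|\xi\|(\sqrt X+\|\xi\|).$$
Here $\min\{1,\lambda\}-h=\min\{1-h,\beta\lambda\}$ is bounded away from zero. Young's inequality and (13) give (12).

**Step 2.** We now control the term $E_n$. We claim that for every $\varepsilon>0$ there are numbers $V_n$ with $0\le V_n\le L_\varepsilon G_n$ such that, for large $n$,
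$$V_{n+1}\le V_n-E_n+\varepsilon G_n+L_\varepsilon(\|\xi_n\|^2+\|b_n\|^2).\tag{14}$$

Under (A), there is $c_1>0$ with $\min\{h_n,1-\beta_n\lambda_n\}\ge c_1$ for large $n$. Take $V_n=\Phi(z_n,a_n)/c_1$ and apply Lemma 2.2, (5) and (11).

Under (B), the numbers $\rho_n=\beta_n\lambda_n/\lambda_{n+1}$ satisfy $\limsup\rho_n\le1$. Fix $K$ with $K(1-\beta_n)\ge2\beta_n\lambda_n$ for all $n$. For $M\ge\sup_nK/(\beta_n\lambda_n)$, put
$$V_n=MG_n-KE_n/\lambda_n .$$
Then $0\le V_n\le MG_n$. By (7) and (8),
$$V_{n+1}-V_n\le-\sigma_nE_n-M\|\nu_{n+1}-\nu_n\|^2+L\|\nu_{n+1}-\nu_n\|\,\|q_n\|+MD_n,$$
where $L$ does not depend on $M$ and
$$\sigma_n=2M(1-\rho_n)+\frac K{\lambda_n}\Big(\frac{\rho_n^2}{\beta_n}-1\Big).$$
From $\rho_n^2\ge1-2(1-\rho_n)$ we obtain
$$\sigma_n\ge2+2(1-\rho_n)\Big(M-\frac K{\beta_n\lambda_n}\Big).$$
Thus $\sigma_n\ge1$ for large $n$. The two terms containing $\nu_{n+1}-\nu_n$ have sum at most $L^2G_n/(4M)$. Choose $M$ so large that $L^2/(4M)\le\varepsilon/2$, and apply (11) with $\varepsilon/(2M)$. This proves (14).

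**Step 3.** Take $\varepsilon=c/(2L_0)$ in (14). By convexity,
$$\|\xi_{n+1}\|^2\le\beta_n\|\xi_n\|^2+\frac{\|b_n\|^2}{1-\beta_n}.$$
Put
$$d_n=\|x_n-p\|,\qquad R_n=G_n+\|\xi_n\|^2,\qquad \Psi_n=d_n^2+L_0V_n+L_1\|\xi_n\|^2,$$
with $L_1$ sufficiently large. Since $x_{n+1}=\hat x_n+b_n$, inequalities (12) and (14) give $c_2>0$ such that, for large $n$,
$$\Psi_{n+1}\le\Psi_n-c_2R_n+2\langle\hat x_n-p,b_n\rangle+L\|b_n\|^2.\tag{15}$$
Moreover,
$$d_n^2\le\Psi_n\le d_n^2+LR_n,\qquad \|\hat x_n-x_n\|\le\|y_n-x_n\|\le L\sqrt{R_n}.\tag{16}$$

We also need the following fact:
$$R_{n_j}\to0\ \text{ and }\ x_{n_j}\rightharpoonup w\quad\Longrightarrow\quad w\in VI(C,A).\tag{17}$$
Indeed, along these indices $y_n\rightharpoonup w$ and $Ay_n+\nu_n=Ay_n-Ax_n+(x_n-y_n)/\lambda_n\to0$. For $u\in C$ we have $\langle Au,u-y_n\rangle\ge\langle Ay_n+\nu_n,u-y_n\rangle$, and hence $\langle Au,u-w\rangle\ge0$. Replacing $u$ by $w+t(u-w)$, dividing by $t$ and letting $t\downarrow0$ proves (17).

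If $\alpha_n\equiv0$, then $b_n=0$. By (15), $\Psi_n$ converges and $R_n\to0$. So $\|x_n-p\|$ converges for every $p\in VI(C,A)$. Now (17) and Opial's lemma (see [2]) prove (ii).

**Step 4.** Assume (C1) and take $p=x^*$. Put $\pi_n=\langle f(p)-p,x_n-p\rangle$. By (16),
$$\|b_n\|\le L\alpha_n(1+d_n+\sqrt{R_n})$$
and
$$\langle\hat x_n-p,b_n\rangle\le\alpha_n\big(\pi_n-(1-\kappa)d_n^2\big)+L\alpha_n\sqrt{R_n}\,(1+d_n+\sqrt{R_n}).$$
Insert these bounds in (15), and use Young's inequality, (16) and $\alpha_n\to0$. For large $n$ we obtain
$$\Psi_{n+1}\le\big(1-(1-\kappa)\alpha_n\big)\Psi_n+2\alpha_n\pi_n+L\alpha_n^2-\frac{c_2}2R_n.\tag{18}$$
Since $2\pi_n\le\frac{1-\kappa}2\Psi_n+L$, this shows that $\{\Psi_n\}$ is bounded. Hence $\{x_n\}$ is bounded.

Let $\varepsilon>0$. We have $\langle f(p)-p,w-p\rangle\le0$ for all $w\in VI(C,A)$. By (17), there is therefore $\varepsilon'>0$ such that $R_n\le\varepsilon'$ implies $\pi_n\le\varepsilon$. If instead $R_n>\varepsilon'$ and $n$ is large, then $2\alpha_n\pi_n\le c_2R_n/2$. In either case, (18) gives, for large $n$,
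$$\Psi_{n+1}\le\big(1-(1-\kappa)\alpha_n\big)\Psi_n+3\varepsilon\alpha_n .$$
As $\sum\alpha_n=\infty$, it follows that $\limsup\Psi_n\le3\varepsilon/(1-\kappa)$. Hence $x_n\to x^*$. ∎

We turn to the examples. Suppose that $(1-\beta_n)\lambda_n\equiv h$. For $C=H$ and $\alpha_n\equiv0$, all such parameter sequences give the same iteration $x_{n+1}=x_n-hAx_n$. A single linear constraint separates them exactly according to (B).

**Theorem 3.2.** *Let $\{\beta_n\}\subset(0,1)$ and $\{\lambda_n\}$ have a common period $m\ge3$, not necessarily minimal, and let $(1-\beta_n)\lambda_n=h$ for all $n$. The following are equivalent.*

*(i) $\lambda_{n+1}\ge\beta_n\lambda_n$ for every $n$.*

*(ii) The sequence (3) converges strongly for all $H$, $C$, $f$, $x_0$, all weights $\{\alpha_n\}$ satisfying (C1), and all $\alpha$-inverse-strongly monotone $A$ with $2\alpha>h$ and $VI(C,A)\ne\emptyset$.*

*If (i) fails, there is a cycling example in $\mathbb R^m$ with some constant $\alpha>h/2$.*

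*Proof.* Theorem 3.1 shows that (i) implies (ii). It remains to construct the example. Indices are taken modulo $m$. The hypotheses of Lemma 2.4 are invariant under cyclic renumbering, so we may assume that $\lambda_1<\beta_0\lambda_0$.

Put $s_0=1$ and $s_{k+1}=\beta_ks_k$ for $0\le k\le m-2$. Then also $s_0>\beta_{m-1}s_{m-1}$. We claim that
$$2s_1-s_{1+l}-s_{1-l}>0,\qquad l\not\equiv0.\tag{19}$$
For $l\equiv\pm1$ the left side equals
$$(s_1-s_2)-(s_0-s_1)=\frac{h\beta_0}{\lambda_1}-\frac h{\lambda_0}>0 .$$
For the other values of $l$, neither of the indices $1\pm l$ is $0$ or $1$, so $s_{1\pm l}<s_1$. This proves (19).

For $\varepsilon>0$ define a symmetric array $Z$ by
$$Z(0,k)=Z(k,0)=\varepsilon^2-2\varepsilon(s_1-s_{k+1}),\qquad k\ne0,$$
with all other entries zero. For $l=k-j\not\equiv0$, its cyclic average is
$$\bar Z(j,k)=\frac1m\sum_{i=0}^{m-1}Z(j+i,k+i)=\frac{2\varepsilon}m\big(\varepsilon-(2s_1-s_{1+l}-s_{1-l})\big).$$
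By (19), we can fix $\varepsilon$ so that all these averages are negative. The symmetric array
$$Y(j,k)=\sum_{i=0}^{m-1}\frac{m-1-i}m\,Z(j+i,k+i)$$
satisfies
$$Y(j,k)-Y(j+1,k+1)=Z(j,k)-\bar Z(j,k).\tag{20}$$

For large $R$ there are $v_0,\dots,v_{m-1}\in\mathbb R^{m-1}$ with
$$\|v_j-v_k\|^2=R+Y(j,k)-(s_j-s_k)^2,\qquad j\ne k.$$
Indeed, the required Gram matrix of the vectors $v_k-v_0$ is $\frac R2(I+\mathbf 1\mathbf 1^{\mathsf T})$ plus a fixed symmetric matrix, and so it is positive definite for large $R$. Put $w_k=(s_k,v_k)$. Then $\|w_j-w_k\|^2=R+Y(j,k)$ for $j\ne k$.

Let $\chi_0=\varepsilon/h$ and $\chi_k=0$ for $k\ne0$, and define $a_k$ as in Lemma 2.4. Then $w_k-ha_k=w_{k+1}-h\chi_k\mathbf e_1$. By (20), for $j\ne k$,
$$\begin{aligned}\|(w_j-w_k)-h(a_j-a_k)\|^2&=\|w_{j+1}-w_{k+1}\|^2+Z(j,k)\\&=\|w_j-w_k\|^2+\bar Z(j,k)<\|w_j-w_k\|^2 .\end{aligned}$$
Thus $\langle a_j-a_k,w_j-w_k\rangle>\frac h2\|a_j-a_k\|^2$. There are finitely many pairs, so (10) holds for some $\alpha>h/2$. Lemma 2.4 completes the proof. ∎

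**Corollary 3.3.** *(i) For every $\varepsilon>0$ there are parameters of period $3$ and a cycling example in $\mathbb R^3$, with constant $\alpha$, such that for all $n$*
$$(1-\beta_n)\lambda_n<2\alpha,\qquad \beta_n\lambda_n<2\alpha(1+\varepsilon),\qquad \beta_n<\tfrac12+\varepsilon .$$
*Thus the constant $2\alpha$ in (A) cannot be increased.*

*(ii) Let $0<\bar\beta<1$. Conditions (C1)–(C3), together with $\beta_n\le\bar\beta$, guarantee convergence of (3) on every solvable problem if and only if $\bar\beta\le1/2$.*

*Proof.* For (i), take $h=1$, $\lambda_0=2+\varepsilon$, $\lambda_1=\lambda_2=1+\varepsilon/2$ and $\beta_k=1-1/\lambda_k$. Then $\beta_0\lambda_0=1+\varepsilon>\lambda_1$, and Theorem 3.2 gives an example with $2\alpha>1$.

This also proves necessity in (ii). Conversely, if $\beta_n\le1/2$, then $\beta_n\lambda_n\le(\gamma_n+\alpha_n)\lambda_n$. Hence (C1)–(C3) imply (A), and Theorem 3.1 applies. ∎

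In Theorem 3.2 the relaxation varies together with the step. The next theorem shows that the same boundary appears when the relaxation is constant.

**Theorem 3.4.** *Let $\ell:\mathbb R\to(0,\infty)$ be smooth with period $P$. For an integer $m\ge2$, consider (3) with*
$$\beta_n\equiv e^{-P/m},\qquad \lambda_n=\ell(nP/m).$$

*(i) Suppose that $\dot\ell\ge-\ell$ everywhere. Then, for every $\alpha>0$ and every $m$ with $(1-e^{-P/m})\max\ell<2\alpha$, the conclusions of Theorem 3.1 hold for every solvable problem with constant $\alpha$.*

*(ii) Suppose that $\dot\ell(t_0)<-\ell(t_0)$ for some $t_0$. Then there are $\alpha>0$ and $d$, depending only on $\ell$, such that for every sufficiently large $m$ there is a cycling example in $\mathbb R^d$ with constant $\alpha$.*

*Proof.* In case (i), $e^t\ell(t)$ is nondecreasing, so (B) holds and Theorem 3.1 applies.

For (ii), introduce the variable $\tau=\int_{t_0}^t\ell$, and let $Q=\int_0^P\ell$. We regard each function of $t$ also as a function of $\tau$. A prime denotes $d/d\tau=\ell^{-1}d/dt$. We write $|\tau-\sigma|$ for the distance in $\mathbb R/Q\mathbb Z$, and $\Delta g=g(\tau)-g(\sigma)$.

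**Step 1: the first coordinate.** The function $S(\tau)=e^{-t}$ is strictly decreasing and satisfies
$$S(\tau+Q)=e^{-P}S(\tau),\qquad S''=e^{-t}(\ell+\dot\ell)/\ell^3 .$$
Choose $0<\varepsilon<Q/4$ with $S''<0$ on $[-2\varepsilon,2\varepsilon]$. Let $\zeta$ be smooth and nondecreasing, equal to $e^{-P}$ near $-2\varepsilon$ and equal to $1$ on $[-\varepsilon,\infty)$. The function $s=\zeta S$ on $[-2\varepsilon,Q-2\varepsilon]$ extends to a smooth positive $Q$-periodic function. The product $e^ts$ is nondecreasing on $\mathbb R$, and it is constant on each interval $[-\varepsilon,\varepsilon]+jQ$, $j\in\mathbb Z$.

For $0<l\le2\varepsilon$, concavity gives $s(l)+s(-l)\le S(l)+S(-l)<2s(0)$. For $2\varepsilon<l\le Q/2$, both $s(l)=S(l)$ and $s(-l)=S(Q-l)$ are less than $s(0)$. Hence the function
$$\frac{2s(\tau)-s(\tau+l)-s(\tau-l)}{l^2},$$
extended continuously by $-s''(\tau)$ at $l=0$, is positive on $\{0\}\times[0,Q/2]$. By compactness it has a positive lower bound on $[-\varepsilon',\varepsilon']\times[0,Q/2]$ for some $0<\varepsilon'<\varepsilon$.

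Choose a nonzero smooth $Q$-periodic function $\chi\ge0$ supported in $[-\varepsilon',\varepsilon']+Q\mathbb Z$. Put $b=\chi-s'$ and $Z(\tau,\sigma)=\Delta b\,\Delta s$. A bar will denote the average over the simultaneous shifts $(\tau+\rho,\sigma+\rho)$, $0\le\rho\le Q$. The term $\Delta s'\,\Delta s$ is a derivative along these shifts, so its average is zero. With $l=|\tau-\sigma|$ we therefore have, for some $c>0$,
$$\bar Z(\tau,\sigma)=\frac1Q\int_0^Q\chi(\rho)\big(2s(\rho)-s(\rho+l)-s(\rho-l)\big)\,d\rho\ge3c\,|\tau-\sigma|^2.\tag{21}$$

**Step 2: the other coordinates.** Approximate $b$ and $s$ in $C^1$ by trigonometric polynomials $\tilde b$ and $\tilde s$ of degree at most $N$, so closely that $Z_1=\Delta\tilde b\,\Delta\tilde s$ satisfies
$$|Z-Z_1|\le c\,|\tau-\sigma|^2.\tag{22}$$
Let $u(\tau)\in\mathbb R^{2N}$ have the entries $\cos(2\pi j\tau/Q)$ and $\sin(2\pi j\tau/Q)$, $1\le j\le N$. Then $u'=Ju$ for a skew-symmetric matrix $J$ with $e^{QJ}=I$. Also $Z_1=\langle B\Delta u,\Delta u\rangle$ for a symmetric matrix $B$. Put
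$$B_\rho=e^{-\rho J}Be^{\rho J},\qquad \bar B=\frac1Q\int_0^QB_\rho\,d\rho,\qquad X=RI+\frac2Q\int_0^Q\rho B_\rho\,d\rho,$$
where $R$ is so large that $X$ is positive definite. Then $\bar Z_1=\langle\bar B\Delta u,\Delta u\rangle$. Since $dB_\rho/d\rho=B_\rho J-JB_\rho$, integration by parts gives
$$XJ-JX=2(B-\bar B).$$

Define smooth periodic curves in $\mathbb R^d$, $d=2N+1$, by
$$w=(s,X^{1/2}u),\qquad a=-w'+\chi\mathbf e_1 .$$
By (21) and (22),
$$\langle\Delta a,\Delta w\rangle=Z-\langle XJ\Delta u,\Delta u\rangle=Z-Z_1+\bar Z_1\ge c\,|\tau-\sigma|^2.\tag{23}$$

**Step 3: sampling.** Let $\theta=P/m$. In the variable $t$, define
$$a^\theta(t)=\frac{w(t)-w(t+\theta)}{(1-e^{-\theta})\ell(t)}+\chi(t)\mathbf e_1 .$$
As $m\to\infty$, $a^\theta\to a$ in $C^1$. By (23), for large $m$,
$$\langle\Delta a^\theta,\Delta w\rangle\ge\frac c2|\tau-\sigma|^2,\qquad \|\Delta a^\theta\|\le L|\tau-\sigma|,$$
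with $L$ independent of $m$. Put $\alpha=c/(4L^2)$.

Let $w_k,s_k,\chi_k,a_k$ be the values of $w,s,\chi,a^\theta$ at $t=k\theta$. They satisfy (10), and $a_k$ is the vector defined in Lemma 2.4. Since $e^ts$ is nondecreasing, $s_{k+1}\ge e^{-\theta}s_k$. For large $m$, equality holds whenever $\chi_k>0$, because $\varepsilon'<\varepsilon$. Finally, $(1-e^{-\theta})\max\ell<2\alpha$ for large $m$. Lemma 2.4 now applies. ∎

For instance, take $\ell(t)=\exp(\mu\sin t)$ with any $\mu>1$. Theorem 3.4 gives cycling examples with constant $\beta$ and
$$\beta^{\mu}\le\lambda_{n+1}/\lambda_n\le\beta^{-\mu}.$$
In these examples $\sup\gamma_n\lambda_n/\alpha$ and $\sup|\lambda_{n+1}-\lambda_n|/\alpha$ can both be made arbitrarily small. Thus $\beta_n$ in (B) cannot be replaced by any higher power of $\beta_n$. Nor can (B) be replaced by $|\lambda_{n+1}-\lambda_n|\le\varepsilon\alpha$ for any universal $\varepsilon>0$.

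We finally return to the three-set problem. Let $\Omega$ be the solution set of the mixed equilibrium problem, and let $F(T)$ denote the fixed point set of $T$. As in [12], suppose that $S_r:C\to C$ is firmly nonexpansive with $F(S_r)=\Omega$, and that
$$\Gamma=\bigcap_{i=1}^NF(T_i)\cap\Omega\cap VI(C,A)\ne\emptyset .$$
Let $W$ be the $W$-mapping of $T_1,\dots,T_N$ with fixed weights in $(0,1)$. By [11], $W$ is nonexpansive and $F(W)=\bigcap_iF(T_i)$.

**Corollary 3.5.** *In this setting, assume (C1)–(C3) and one of (A) and (B). For every sufficiently small $\omega>0$, the sequence given by $x_0\in C$ and*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nP_C\big(x_n-\lambda_nAx_n-\lambda_n\omega(x_n-WS_rx_n)\big)$$
*converges strongly to the unique point $x^*=P_\Gamma f(x^*)$.*

*Proof.* Since $I-WS_r$ is $\frac12$-inverse-strongly monotone, the mapping $A_\omega=A+\omega(I-WS_r)$ is inverse-strongly monotone with constant $\alpha/(1+2\alpha\omega)$. For small $\omega$, the assumed conditions remain true with this constant. By Theorem 3.1 it suffices to show that $VI(C,A_\omega)=\Gamma$.

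Clearly $\Gamma\subset VI(C,A_\omega)$. Let $x\in VI(C,A_\omega)$ and $p\in\Gamma$. Since $\langle Ax,x-p\rangle\ge\langle Ap,x-p\rangle\ge0$,
$$0\ge\langle A_\omega x,x-p\rangle\ge\frac\omega2\|x-WS_rx\|^2 .$$
Thus $x=WS_rx$, and so $x\in VI(C,A)$. Moreover,
$$\|x-p\|^2\le\|S_rx-p\|^2\le\|x-p\|^2-\|x-S_rx\|^2 .$$
Hence $x=S_rx=Wx$, and $x\in\Gamma$. ∎

**Remark 3.6.** The original scheme (1) can fail for every constant step $\lambda>4\alpha$, whatever weights satisfying (C1) and (C2) are used. Take $C=H=\mathbb C\cong\mathbb R^2$, $T_i=I$, $f=0$ and $r_n=1$. Put $c=\lambda/(2\alpha)>2$, and let
$$Ax=\frac{1-e^{i\phi}}{2\alpha}\,x,\qquad \Theta(x,y)=\Big\langle\frac{ic\phi}2x,\;y-x\Big\rangle .$$
The Euclidean resolvent of the bifunction $\Theta$ is $S_1x=x/(1+ic\phi/2)$. Hence $(I-\lambda A)S_1$ is multiplication by a number $\zeta$ with
$$\operatorname{Re}\zeta=1+\frac{c(c-2)}4\phi^2+O(\phi^4),$$
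which exceeds $1$ for small $\phi\ne0$. The sequence $x_{n+1}=(\beta_n+\gamma_n\zeta)x_n$ is then unbounded for $x_0\ne0$, although $0\in\Gamma$.

**Remark 3.7.** In Theorems 3.2 and 3.4 the constant $\alpha$ of the example is chosen after the parameters or the profile. For a prescribed $\alpha$, condition (B) need not be necessary, as (A) shows. For constant $\beta\le1/2$, Theorem 3.1 and the scalar example of the Introduction give the exact bound $2\alpha/(1-\beta)$ for arbitrarily varying steps. We have not determined the corresponding bound for constant $\beta>1/2$.

## References

[1] S. Bartz, M. N. Dao and H. M. Phan, *Conical averagedness and convergence analysis of fixed point algorithms*, J. Global Optim. 82 (2022), 351–373; arXiv:1910.14185.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] L. C. Ceng and J. C. Yao, *A hybrid iterative scheme for mixed equilibrium problems and fixed point problems*, J. Comput. Appl. Math. 214 (2008), 186–201.

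[4] P. L. Combettes and I. Yamada, *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl. 425 (2015), 55–70.

[5] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Programming 53 (1992), 99–110.

[6] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim. 31 (2021), 2199–2226; arXiv:1908.07449.

[7] B. Goujaud, A. Dieuleveut and A. Taylor, *Counter-examples in first-order optimization: a constructive approach*, IEEE Control Syst. Lett. 7 (2023), 2485–2490.

[8] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. 22 (1934), 77–108.

[9] G. López, V. Martín-Márquez, F. Wang and H. K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal. (2012), Art. ID 109236.

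[10] E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim. 30 (2020), 2251–2271.

[11] W. Takahashi and K. Shimoji, *Convergence theorems for nonexpansive mappings and feasibility problems*, Math. Comput. Modelling 32 (2000), 1463–1471.

[12] L. Zhang and J. Chen, *A hybrid iterative method of solution for mixed equilibrium and optimization problems*, East Asian Math. J. 26 (2010), no. 1, 25–38.
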